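# Reasoning about Two Agents' Expectations under a Common Prior Is Undecidable

Claude

*Autonomous unpublished manuscript*

## Abstract

Halpern and Pucella showed that, for a single probability measure, reasoning about expectation is no harder than reasoning about likelihood: both logics have complete axiomatizations and NP-complete satisfiability problems. We show that this breaks down when two agents condition a common prior on different information. Let $X$ and $Y$ be the agents' posterior probabilities of one event. We prove that it is undecidable whether a given integer polynomial $f$ satisfies $E(f(X,Y)) \ge 0$ for every prior and every choice of information. This holds even if the degree of $f$ is bounded by a sufficiently large constant, and whether or not the sample space must be finite. It follows that the linear logic of expectation, extended with called-off gambles and two agents' conditional expectations, has no effective complete axiomatization. The corresponding logic of likelihood is decidable. Finally, we show that if the agents are partially ordered by how well informed they are, then the logic of expectation on finite spaces is decidable exactly when the order is linear.

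## 1 INTRODUCTION

Many uses of expectation involve more than one observer. Two agents start from the same prior, receive different information, and form different expectations of the same quantity. The common prior ties these expectations together, and we would like to know exactly how.

Some of the ties are classical. Let $X$ and $Y$ be the two agents' posterior probabilities of an event. Then $E(X) = E(Y)$, and if the values of $X$ and $Y$ are common knowledge, they are equal [Aumann 1976]. Other ties are inequalities, such as $E((X-Y)^2) \le 1/4$ [Arieli, Babichenko, Sandomirskiy, and Tamuz 2021]. Dawid, DeGroot, and Mortera [1995] studied which pairs $(X,Y)$ can arise, and Burdzy and Pitman [2020] ask for the extreme value of $E(f(X,Y))$ for a given function $f$. As Arieli et al. explain, this is also the problem of a sender who tries to persuade two receivers. The known sharp bounds have been found case by case.

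For a single measure there is a general method. Halpern and Pucella [2002, 2007] (HP from now on) give a logic of linear inequalities between expectations, axiomatize it completely, and show that its satisfiability problem is NP-complete. In the case of probability, their logic translates into the logic of likelihood of Fagin, Halpern, and Megiddo [1990]. One might hope for something similar with two agents. Indeed, Halpern [2002] completely axiomatizes the common prior assumption in a logic of knowledge and likelihood, and Samet [1998] characterizes it by iterated expectations.

We show that no such method exists. There is no algorithm that decides, given an integer polynomial $f$, whether $E(f(X,Y)) \ge 0$ always holds. The problem is complete for the co-recursively enumerable (co-r.e.) sets, already at some fixed large degree. So the possible moments of $(X,Y)$ up to that degree do not form a semialgebraic set, and the size of a smallest counterexample to a false inequality has no computable bound. It is also undecidable whether a sender with a polynomial payoff, two receivers, and two equally likely states gains anything from persuasion. These results concern exact bounds. The infimum of $E(f(X,Y))$ can be approximated to any desired accuracy.

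We then draw the consequences for logic. We extend HP's gambles with the agents' conditional expectations and with bets that are called off when a proposition fails. Although this language is linear, it expresses all the inequalities above using one primitive proposition. Hence it has no effective complete axiomatization. The corresponding logic of likelihood remains decidable. So does the logic of expectation if each agent knows everything that the previous one knows.

We know of no earlier undecidability result for inequalities between two posteriors. Nested expectations without a common prior are treated in Riesz modal logic [Furber, Mardare, and Mio 2020], which is decidable [Lucas and Mio 2022]. The closest negative results concern linear inequalities between graph densities [Hatami and Norine 2011], implications between conditional independence statements [Kühne and Yashfe 2022; Li 2023], and linear entropy inequalities [arXiv:2612.24918]. Those problems involve many random variables, whereas ours involves one event and two sources of information.

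Two ideas in the proof are borrowed. The simulation of a register machine by a piecewise rational map of the line is due to Kurganskyy, Potapov, and Sancho-Caparrini [2008]. Chains of information cells whose probabilities change geometrically are familiar from Rubinstein [1989] and Kajii and Morris [1997]. What we add is a way to put the simulation on an algebraic curve, together with an error estimate that turns it into an unconditional inequality.

Section 2 states the main theorem. Section 3 defines the logics, and Section 4 shows how to express polynomial inequalities. Section 5 treats axiomatizability, and Section 6 identifies decidable cases. The main theorem is proved in the appendix.

## 2 EXPECTATION UNDER A COMMON PRIOR

### 2.1 COHERENT PAIRS

Let $A$ be an event in a probability space with measure $\mu$, and let $\mathcal F_1$ and $\mathcal F_2$ be sub-$\sigma$-algebras, representing the information of two agents. The random variables
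$$X = \mu(A \mid \mathcal F_1), \qquad Y = \mu(A \mid \mathcal F_2)$$
are said to form a *coherent pair*. On a finite space, we describe the information by partitions $\Pi_1$ and $\Pi_2$, and assume that every world has positive probability. A polynomial $f(x,y)$ is *valid* if $E(f(X,Y)) \ge 0$ for every coherent pair.

A standard discretization shows that finite spaces suffice to test validity.

**Proposition 2.1:** *Let $C$ bound the absolute values of both partial derivatives of $f$ on $[0,1]^2$. For every coherent pair $(X,Y)$ and every integer $k \ge 1$, there is a coherent pair $(X',Y')$ on at most $2k^2$ worlds with $|E(f(X,Y)) - E(f(X',Y'))| \le 2C/k$.*

**Proof:** Divide $[0,1]$ into $k$ intervals of length $1/k$. Let $\Pi_1$ record which interval contains $X$, and let $\Pi_2$ do the same for $Y$. Then $X' = \mu(A \mid \Pi_1) = E(X \mid \Pi_1)$ is within $1/k$ of $X$ almost surely, and similarly for $Y'$. Take as worlds the atoms of positive probability in the algebra generated by $A$, $\Pi_1$, and $\Pi_2$. ∎

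For a fixed number of worlds there are finitely many choices of $A$, $\Pi_1$, and $\Pi_2$. For each choice, $E(f(X,Y))$ is a rational function of the probabilities of the worlds. Thus, for an integer polynomial $f$, Tarski's [1951] decision procedure for the real field tells us whether there is a counterexample of a given size. Together with Proposition 2.1, this shows that validity is co-r.e., and that the infimum of $E(f(X,Y))$ can be computed to any accuracy.

### 2.2 VALID POLYNOMIALS

The main theorem says that the search for counterexamples cannot be replaced by a procedure that always terminates.

**Theorem 2.2:** *For every recursively enumerable set $S \subseteq \mathbb N$, there is a polynomial $P \in \mathbb Z[x,y,z]$ such that, for every $m \in \mathbb N$, the polynomial $f_m(x,y) = P(x,y,2\cdot 3^m)$ vanishes at $(1/2,1/2)$ and has the following properties.*

(a) *If $m \notin S$, then $f_m$ is valid.*

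(b) *If $m \in S$, then $E(f_m(X,Y)) < 0$ for some coherent pair on a finite space with $\mu(A) = 1/2$.*

Here is the idea. Values of $X$ near 1 and values of $Y$ near 0 encode configurations of a machine. The polynomial $f_m$ vanishes when the two configurations are equal or consecutive, and it can be negative only when both are halting. It also vanishes when $X$ encodes the initial configuration and $Y = 1$.

Agents with a common prior can disagree so sharply on a set of worlds only if their information cells through that set have much greater probability than the set itself. Thus probability placed on halting configurations forces geometrically more probability onto the configurations connected to them. This growth has to stop somewhere. It can stop at no cost at the initial configuration, where the agents need not disagree. Otherwise, some worlds must break the rules of the machine. We arrange that probability grows much faster than the machine amplifies errors, so that every error large enough to matter costs more than it gains.

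**Corollary 2.3:** *There is a constant $d$ for which the following hold.*

(a) *Validity is co-r.e.-complete for integer polynomials of degree at most $d$.*

(b) *No computable function of such a polynomial bounds the number of worlds in its smallest counterexample.*

(c) *The set of vectors $(E(X^aY^b))_{a+b \le d}$ of coherent pairs is not semialgebraic.*

**Proof:** Apply Theorem 2.2 to an r.e.-complete set $S$, and let $d$ be the degree of $P$ in $x$ and $y$. This gives (a). A computable bound would make validity decidable, which gives (b). If the set in (c) were semialgebraic, then, by quantifier elimination, the real numbers $z$ for which $P(x,y,z)$ is valid would form a finite union of points and intervals. Then $S$ would be finite or cofinite. ∎

In Bayesian persuasion, a sender chooses what information the receivers get, and her payoff depends on their posteriors. With one receiver, her optimal payoff is given by the concave envelope of the payoff function [Kamenica and Gentzkow 2011]. With two receivers, she cannot even tell in general whether to say anything.

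**Corollary 2.4:** *It is undecidable, given an integer polynomial payoff $u(x,y)$ of degree at most $d$, whether some coherent pair with $\mu(A) = 1/2$ gives a greater expected payoff than revealing no information.*

**Proof:** Take $u = -f_m$. Revealing nothing yields $u(1/2,1/2) = 0$. ∎

## 3 LOGICS FOR REASONING ABOUT A COMMON PRIOR

A *common prior structure* for $n$ agents is a tuple $M = (W,\mu,\Pi_1,\ldots,\Pi_n,\pi)$. Here $W$ is a finite set of worlds, $\mu$ gives each world positive probability, each $\Pi_i$ is a partition of $W$, and $\pi$ assigns truth values to the primitive propositions at each world. We write $\Pi_i(w)$ for the cell containing $w$, and set $\Pi_0 = \{W\}$. All coefficients in formulas are integers.

### 3.1 REASONING ABOUT LIKELIHOOD

The language $\mathcal L^{QU}_n$ follows Fagin and Halpern [1994]. It contains the primitive propositions and is closed under Boolean combinations and the formation of *$i$-inequalities*
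$$a_1\ell_i(\varphi_1) + \cdots + a_k\ell_i(\varphi_k) \ge b,$$
where $0 \le i \le n$ and the $\varphi_j$ are themselves in $\mathcal L^{QU}_n$. At a world $w$, the term $\ell_i(\varphi)$ denotes the probability of $\varphi$ conditional on $\Pi_i(w)$. In particular, $\ell_0$ denotes prior probability. A formula is satisfiable if it holds at some world of some structure.

### 3.2 REASONING ABOUT EXPECTATION

HP's gambles are linear combinations of propositional formulas, each formula being read as its indicator function. We add two constructs:
$$\gamma ::= \varphi \;\mid\; a\gamma \;\mid\; \gamma + \gamma \;\mid\; \varphi\cdot\gamma \;\mid\; e_i(\gamma),$$
where $\varphi$ is propositional and $1 \le i \le n$. Each gamble denotes a real function on $W$. The *called-off gamble* $\varphi\cdot\gamma$ agrees with $\gamma$ where $\varphi$ holds and is 0 elsewhere. The value of $e_i(\gamma)$ at $w$ is the expectation of $\gamma$ conditional on $\Pi_i(w)$.

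The formulas of $\mathcal L^E_n$ are Boolean combinations of inequalities
$$a_1e(\gamma_1) + \cdots + a_ke(\gamma_k) \ge b,$$
where $e$ denotes expectation with respect to $\mu$. A formula is valid if it holds in every common prior structure.

## 4 EXPRESSIVE POWER

With a single measure, linearity reduces every expectation term to likelihood terms. With conditional expectations, the language acquires a hidden form of multiplication. If $\gamma$ is constant on the cells of $\Pi_i$, then $e_i(p\cdot\gamma)$ is the product of $\gamma$ and $e_i(p)$.

**Theorem 4.1:** *From an integer polynomial $f$ of degree at most $d$, we can compute a gamble $\gamma_f$ such that, in every common prior structure for two agents,*
$$e(\gamma_f) = E(f(X,Y)), \quad\text{where } X = e_1(p) \text{ and } Y = e_2(p).$$
*The only primitive proposition in $\gamma_f$ is $p$, and its expectation operators are nested to depth at most $d+1$.*

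**Proof:** Write $T_i\gamma$ for $e_i(p\cdot\gamma)$. By the observation above, $T_2^b\,\mathit{true}$ denotes $Y^b$. Hence $T_1^a\,e_1(T_2^b\,\mathit{true})$ denotes $X^aE(Y^b \mid \Pi_1)$, whose expectation is $E(X^aY^b)$. Combine these gambles using the coefficients of $f$. ∎

Only gambles with values in $[0,1]$ are called off here. For these, $p\cdot\gamma$ is the pointwise minimum $p \wedge \gamma$, the operation that HP use in their axioms for belief functions. So it could be used instead.

## 5 AXIOMATIZABILITY

Call an axiomatization *effective* if its theorems are recursively enumerable. HP's axiomatizations, taken with integer coefficients, are effective.

**Theorem 5.1:** *Validity for $\mathcal L^E_2$ is co-r.e.-complete. This holds already for single inequalities $e(\gamma) \ge 0$ with one primitive proposition and nesting depth bounded by a sufficiently large constant. Hence $\mathcal L^E_2$ has no effective sound and complete axiomatization.*

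**Proof:** Counterexamples of each size can be searched for using Tarski's procedure, so validity is co-r.e. By Theorem 4.1, $e(\gamma_f) \ge 0$ is valid iff $E(f(X,Y)) \ge 0$ on every finite space. By Proposition 2.1, this is so iff $f$ is valid. Now apply Corollary 2.3(a). ∎

The same inequalities $e(\gamma_f) \ge 0$ are valid if infinite probability spaces are admitted. So the lack of an axiomatization is not caused by the restriction to finite structures.

It also carries over to imprecise priors. In a *lower prior structure*, $\mu$ is replaced by a nonempty closed set $\mathcal P$ of measures, each of which gives every world positive probability. The terms $e(\gamma)$ and $e_i(\gamma)$ denote the minimum over $\mathcal P$ of the expectation and the conditional expectation, respectively. Examples include the sets of measures dominating a belief function that is positive on singletons.

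**Theorem 5.2:** *$\mathcal L^E_2$ has no effective sound and complete axiomatization with respect to any class of lower prior structures that includes all those in which $\mathcal P$ is a singleton.*

**Proof:** Let $\Delta$ be the sum of the gambles $-e_i(-\gamma) - e_i(\gamma)$ over all the subgambles $e_i(\gamma)$ of $\gamma_f$. Each summand is nonnegative. Consider the formula
$$e(\Delta) \le 0 \;\Rightarrow\; e(\gamma_f) \ge 0.$$
If its premise holds, then $\Delta$ vanishes at every world, because the minimum defining $e(\Delta)$ is attained by a measure of full support. By induction on subgambles, $\gamma_f$ then denotes the same function as it does under each single prior $\mu \in \mathcal P$. Thus the formula is valid if $f$ is. Conversely, the premise holds whenever $\mathcal P$ is a singleton, so a finite counterexample to $f$ falsifies the formula. ∎

## 6 DECISION PROCEDURES

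Neither the common prior nor nesting is enough by itself to cause undecidability. The logic of likelihood has both.

**Theorem 6.1:** *Satisfiability for $\mathcal L^{QU}_n$ is decidable.*

**Proof:** Suppose that $\varphi$ holds at a world of $M$. For each $i$, merge the cells of $\Pi_i$ that agree on all the $i$-inequalities among the subformulas of $\varphi$. By induction, every subformula keeps its truth set. Indeed, the left-hand side of an $i$-inequality on a merged cell is an average of its old values, and these either all satisfy the inequality or all violate it.

Worlds that satisfy the same subformulas now lie in the same cells, so we may identify them and add their probabilities. This leaves at most $2^{|\varphi|}$ worlds. Satisfiability in structures of bounded size is decidable by Tarski's procedure. ∎

In particular, HP's translation of expectation into likelihood has no analogue here. No computable map from $\mathcal L^E_2$ to $\mathcal L^{QU}_n$ even preserves satisfiability.

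For expectation, the dividing line is whether the agents' information is comparable. Given a partial order $\preceq$ on the agents, let $\mathcal M^{\preceq}$ consist of the common prior structures in which $\Pi_j$ refines $\Pi_i$ whenever $i \preceq j$. A linear order describes, for example, one agent who learns over time.

**Theorem 6.2:** *Validity for $\mathcal L^E_n$ with respect to $\mathcal M^{\preceq}$ is decidable if $\preceq$ is linear, and co-r.e.-complete otherwise.*

**Proof:** Suppose that $1 \preceq \cdots \preceq n$, and let $\Pi_{n+1}$ be the partition into singletons. Fix a structure and a formula with $k$ subgambles, and regard these as fixed functions on $W$.

For $i = 0,\ldots,n$ in turn, treat each remaining cell $C$ of $\Pi_i$ as follows. The vector of expectations of the $k$ functions given $C$ is a convex combination of the corresponding vectors for the cells of $\Pi_{i+1}$ inside $C$. By Carathéodory's theorem, at most $k+1$ of those cells suffice. Discard the others and reweight the ones that remain, keeping $\mu(C)$ and the conditional distribution within each of them.

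This preserves the expectation of each function given each remaining cell of each of $\Pi_0,\ldots,\Pi_n$. By induction on subgambles, it preserves their denotations, and so the truth value of the formula. At most $(k+1)^{n+1}$ worlds remain at the end, so Tarski's procedure decides validity.

Now suppose that two agents, say 1 and 2, are incomparable. Any structure for these two extends to a structure in $\mathcal M^{\preceq}$: give agent $j$ the coarsest common refinement of $\Pi_0$ and those $\Pi_i$ with $i \in \{1,2\}$ and $i \preceq j$. This leaves $\Pi_1$ and $\Pi_2$ unchanged. Hardness follows from Theorem 5.1, and the upper bound is proved as before. ∎

The degree $d$ produced by our construction is large, and we do not know the least degree at which validity becomes undecidable. We also leave open the case of piecewise linear $f$, and we have not considered possibility measures.

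## APPENDIX: PROOF OF THEOREM 2.2

Fix an r.e. set $S$. All constants chosen below depend on $S$ but not on $m$.

### A.1 A MACHINE WITH ONE REAL REGISTER

There is a register machine that, started with $m$ in its first register and 0 in the others, halts iff $m \in S$ [Minsky 1967]. It has finitely many states, including an initial state $q_0$ and a halting state $q_* \ne q_0$. Each state $q \ne q_*$ is of one of two kinds.

- An *increment* state adds 1 to a register and moves to a state $q'$.
- A *test* state subtracts 1 from a register and moves to a state $q'$ if the register is positive. Otherwise it moves to a state $q''$.

Code the contents $r_1,r_2,\ldots$ of the registers by the integer $z = 2\cdot 3^{r_1}5^{r_2}\cdots$. Then $z \ge 2$ throughout, and the initial code is $z_0 = 2\cdot 3^m$. If $k$ is the odd prime belonging to the register in question, an increment multiplies $z$ by $k$, and a test divides $z$ by $k$ when possible.

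A *configuration* is a pair $(q,s)$ with $s$ real. We represent the code $z$ by $s = 1/z$, and add an auxiliary state $\hat q$ for each test state $q$. A *rule* changes the state and replaces $s$ by $\tau(s) = N(s)/D(s)$. It has a domain $I$, contained in a half-line $\Lambda$. The first row below gives the rule for an increment state, and the other rows give the rules for a test state.

| From | To | $\Lambda$ | $N(s)$ | $D(s)$ | $I$ |
|---|---|---|---|---|---|
| $q$ | $q'$ | $s \le \frac12$ | $s$ | $k$ | $[0,\frac12]$ |
| $q$ | $\hat q$ | $s \le \frac12$ | $s$ | $1+s^2$ | $[0,\frac12]$ |
| $\hat q$ | $\hat q$ | $s \le \frac1{k+1}$ | $(k+1)s$ | $(k+1)(1-ks)$ | $[0,\frac1{k+1}]$ |
| $\hat q$ | $q''$, for $r = 1,\ldots,k-1$ | $s \ge \frac2{2r+1}$ | $(k+1)(1-rs)$ | $(k+1)s$ | $[\frac2{2r+1},\frac1r]$ |
| $\hat q$ | $q'$ | $s \ge \frac2{2k+1}$ | $k(k+1)(1-ks)$ | $(k+1)s$ | $[\frac2{2k+1},\frac1k]$ |

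These rules simulate the machine. The first sends $1/z$ to $1/(kz)$. The second sends $1/z$ to $1/u$, where $u = z + 1/z$. The third subtracts $k$ from $u$, and it is applied until $u = r + 1/z$ with $1 \le r \le k$. Note that $r \equiv z \pmod k$ and $0 < 1/z \le 1/2$. If $r < k$, the fourth row now restores $1/z$. If $r = k$, the fifth row produces $k/z$. All values of $s$ in the simulation lie in $[0,1]$.

Two properties can be read off the table.

**R1.** On $\Lambda$ we have $D \ge 1$. The function $N$ is affine with slope at least 1 in absolute value, and $I = \{s \in \Lambda : N(s) \ge 0\}$. Thus, if $s \in \Lambda$ and $N(s) \ge -\varepsilon$, then $s$ is within $\varepsilon$ of $I$.

**R2.** The derivative of $\tau$ does not vanish on $I$, and distinct rules leaving the same state have disjoint compact domains.

Choose a rational $\varepsilon_0 \in (0,1/4]$, and let $I^+$ be the closed $2\varepsilon_0$-neighborhood of $I$. By R2, we can take $\varepsilon_0$ so small that the intervals $I^+$ of rules leaving the same state are disjoint, and that, for some integer $L \ge 1$, each $\tau$ is defined on its $I^+$ and satisfies $1/L \le |\tau'| \le L$ there. Put $\lambda = 1/(2L)$.

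From now on, let each rule apply throughout $I^+$. Each configuration still has at most one successor, and the simulation is unaffected. Call a configuration *terminating* if it leads to the state $q_*$ in zero or more steps. A configuration that has a successor is terminating iff its successor is. Moreover,
$$(q_0,1/z_0) \text{ is terminating iff } m \in S. \tag{1}$$

### A.2 PUTTING THE RULES ON A CURVE

A polynomial that vanishes on an arc of the graph of $\tau$ vanishes on the whole graph. To enforce the domains of the rules, we use parametrizations whose ranges are half-lines.

A *chart* is a polynomial $\kappa(\zeta) = a \pm (\zeta - c_\kappa)^2$ attached to a state. It is *ascending* if the sign is $+$, and *descending* otherwise. The centers $c_\kappa$ are chosen below. Every state has a *main chart*, with range $[0,\infty)$. Every state other than $q_*$ also has a chart with range $(-\infty,1]$ and, for each rule leaving it, a chart with range $\Lambda$. Let $\kappa_0$ and $\kappa_*$ be the main charts of $q_0$ and $q_*$.

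Let $\mathcal G$ consist of the following polynomials in $(\xi,\eta)$, together with those obtained by exchanging $\xi$ and $\eta$.

- *Links:* $\kappa(\xi) - \kappa'(\eta)$, where $\kappa$ is an ascending chart and $\kappa'$ a descending chart of the same state.
- *Steps:* $D(\kappa(\xi))\,\kappa'(\eta) - N(\kappa(\xi))$ for each rule, where $\kappa$ is the chart of the rule and $\kappa'$ is the main chart of its target state.

Also define
$$h(\xi,\eta) = \kappa_*(\xi) + \kappa_*(\eta) - 1.$$

There is an integer $R \ge 2$, independent of the centers, with the following property. If $h$ or a member of $\mathcal G$ has absolute value at most 1 at a point, then each coordinate of the point is within $R$ of the center of the chart applied to it. For a link or for $h$, the squares of the two distances sum to at most 2. For a step, write $s = \kappa(\xi)$ and $s' = \kappa'(\eta)$. Then $0 \le s' \le D(s)s' \le N(s)+1$. By R1, $s$ is within 1 of $I$, so both $s$ and $s'$ are bounded.

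Choose the centers to be distinct positive multiples of $3R$. Call $[c_\kappa - R, c_\kappa + R]$ the *strip* of $\kappa$. The strips are disjoint, and they lie in $(0,\beta)$ for some integer $\beta$.

Say that a real number $\zeta$ is *$\varepsilon$-terminating* if it lies in the strip of a chart $\kappa$ of a state $q$, and $(q,s)$ is terminating for every $s$ with $|s - \kappa(\zeta)| \le \varepsilon$. The next lemma says that this property survives an approximate move, whether the move is forward or backward.

**Lemma A.1:** *Let $0 < \varepsilon \le \varepsilon_0$, and suppose that $|g(\xi,\eta)| \le \lambda\varepsilon$ for some $g \in \mathcal G$. If one of $\xi,\eta$ is $\varepsilon$-terminating, then both are $\lambda\varepsilon$-terminating.*

**Proof:** By symmetry, assume that $g$ has one of the two displayed forms. Since $\lambda\varepsilon \le 1$, the numbers $\xi$ and $\eta$ lie in the strips of $\kappa$ and $\kappa'$. Put $s = \kappa(\xi)$ and $s' = \kappa'(\eta)$.

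For a link, the states are the same and $|s - s'| \le \lambda\varepsilon$. The claim follows because $2\lambda \le 1$.

For a step, $s \in \Lambda$ and $s' \ge 0$. Hence $|s' - \tau(s)| \le \lambda\varepsilon$ and $N(s) \ge -\lambda\varepsilon$. By R1, $[s-\varepsilon,s+\varepsilon] \subseteq I^+$, so the rule applies throughout this interval.

Suppose that $\xi$ is $\varepsilon$-terminating. The image of $[s-\varepsilon,s+\varepsilon]$ under $\tau$ contains all points within $\varepsilon/L = 2\lambda\varepsilon$ of $\tau(s)$, and hence all points within $\lambda\varepsilon$ of $s'$. The corresponding configurations are successors of terminating ones, so $\eta$ is $\lambda\varepsilon$-terminating.

Suppose instead that $\eta$ is $\varepsilon$-terminating. If $|t - s| \le \lambda\varepsilon$, then $|\tau(t) - s'| \le L\lambda\varepsilon + \lambda\varepsilon \le \varepsilon$. So the configuration with value $t$ has a terminating successor, and $\xi$ is $\lambda\varepsilon$-terminating. ∎

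### A.3 THE POLYNOMIAL

Put $J = |\mathcal G| + 1$ and $\theta = \lambda^{2J}/4$, so that $\theta < 1/8$. Regard $h$ and the members of $\mathcal G$ as polynomials in $(x,y)$ by substituting
$$\xi = \beta(1-x)/\theta, \qquad \eta = \beta y/\theta.$$
If $\xi$ lies in a strip, then $1-\theta < x < 1$. If $\eta$ lies in a strip, then $0 < y < \theta$.

Let $v(x) = (4x-1)(2x-1)(4x-3)$, and define
$$\omega = 2v(x)^2 + 2v(y)^2, \qquad \sigma = (\kappa_0(\xi) - 1/z_0)^2 + (1-y)^2, \qquad H = \omega\,\sigma \prod_{g \in \mathcal G} g^2.$$
The factor $\omega$ serves only to handle the prior $1/2$. It vanishes at $(a,a)$ for $a \in \{1/4,1/2,3/4\}$. It is at least 1 if $x \ge 7/8$ or $y \le 1/8$, because $|v| \ge 15/16$ outside $(1/8,7/8)$.

The region $|h| \le 1$ is bounded, and $0 < 1/z_0 \le 1$. So there is an integer $\Gamma$, independent of $m$, with $H \le \Gamma$ on that region. Set
$$K = 1 + \Gamma\varepsilon_0^{-2J}, \qquad f = H\cdot(Kh^2 - 1).$$

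The input enters only through $\sigma$, and $z_0^2 f$ is a polynomial in $(x,y,z_0)$ with rational coefficients. Let $P$ be a positive multiple of it with integer coefficients. Then $f_m$ is a positive multiple of $f$, and it vanishes at $(1/2,1/2)$. It remains to prove (a) and (b) for $f$.

### A.4 IF THE MACHINE DOES NOT HALT

Suppose that $m \notin S$. By Proposition 2.1, it suffices to consider a coherent pair $(X,Y)$ on a finite space. We evaluate $\xi$, $\eta$, and all polynomials at $(X(w),Y(w))$, and so regard them as functions of the world $w$. Let
$$W_* = \{w : |h(w)| \le 1\}, \qquad Z = \sum_{w \notin W_*} \mu(w)H(w).$$
We have $f \ge -\Gamma$ on $W_*$ and $f \ge (K-1)H$ elsewhere. Therefore
$$E(f) \ge \Gamma\,\big(\varepsilon_0^{-2J}Z - \mu(W_*)\big). \tag{2}$$

For $t \ge 0$, put $\varepsilon_t = \lambda^t\varepsilon_0$. Let $U_t$ be the set of worlds where $\xi$ is $\varepsilon_t$-terminating, and let $V_t$ be the set where $\eta$ is. On $W_*$, both $\xi$ and $\eta$ lie in the strip of $\kappa_*$. Hence $W_* \subseteq U_t \cap V_t$ for every $t$.

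The set $U_t$ is a union of cells of $\Pi_1$ on which $X \ge 1-\theta$. The set $V_t$ is a union of cells of $\Pi_2$ on which $Y \le \theta$. Thus
$$\mu(U_t \cap V_t) \le \mu(U_t \setminus A) + \mu(V_t \cap A) \le 2\theta\,\mu(U_t \cup V_t). \tag{3}$$
This is the only place in the argument where the common prior is used.

Let $B_t$ be the set of worlds outside $W_*$ at which $H > \varepsilon_{t+1}^{2J}$. By Markov's inequality, $\mu(B_t) \le \varepsilon_{t+1}^{-2J}Z$.

**Lemma A.2:** $U_t \cup V_t \subseteq (U_{t+1} \cap V_{t+1}) \cup B_t$.

**Proof:** Let $w \in U_t \cup V_t$. We may assume that $w$ is in neither $W_*$ nor $B_t$. Since $X(w) \ge 1-\theta$ or $Y(w) \le \theta$, we have $\omega(w) \ge 1$. So one of the other $J$ factors of $H$ is at most $\varepsilon_{t+1}^2$ at $w$. If this factor is $g^2$ for some $g \in \mathcal G$, then $w \in U_{t+1} \cap V_{t+1}$ by Lemma A.1.

Otherwise $\sigma(w) \le \varepsilon_{t+1}^2$. Then $Y(w) \ge 3/4$, so $w \notin V_t$, and therefore $\xi$ is $\varepsilon_t$-terminating. Also $|\kappa_0(\xi) - 1/z_0| \le \varepsilon_{t+1}$. This gives $\kappa_0(\xi) \le 2$, so $\xi$ lies in the strip of $\kappa_0$. It follows that $(q_0,1/z_0)$ is terminating, contrary to (1). ∎

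Write $a_t = \mu(U_t \cap V_t)$. By (3) and Lemma A.2,
$$a_t \le 2\theta\,\big(a_{t+1} + \varepsilon_{t+1}^{-2J}Z\big).$$
Iterate this inequality. Since $a_t \le 1$ and $2\theta = \lambda^{2J}/2 < 1$, the remainder tends to 0, and we obtain
$$\mu(W_*) \le a_0 \le \sum_{t \ge 1} (2\theta)^t \lambda^{-2Jt}\varepsilon_0^{-2J}Z = \varepsilon_0^{-2J}Z.$$
By (2), $E(f) \ge 0$. This proves (a).

### A.5 IF THE MACHINE HALTS

Suppose that $m \in S$. We first turn the run from $(q_0,1/z_0)$ into a sequence of real numbers $\zeta_0,\ldots,\zeta_T$. Choose $\zeta_0$ with $\kappa_0(\zeta_0) = 1/z_0$.

Suppose that the last number chosen represents the current configuration $(q,s)$ in the main chart of $q$, where $q \ne q_*$. Consider the rule that applies. If its chart is descending, append a number at which that chart takes the value $s$. If its chart is ascending, first append such a number for the chart with range $(-\infty,1]$, and then one for the chart of the rule. These numbers exist because $s \in [0,1] \cap \Lambda$. Next append a number at which the main chart of the target state takes the value $\tau(s)$. Each consecutive pair so far is a zero of a link or a step.

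When the run reaches $(q_*,s)$, append a last number $\zeta_T$ with $\kappa_*(\zeta_T) = 1-s$. The last pair is a zero of $h$. We have $T \ge 2$, and every $\zeta_t$ lies in a strip. Define
$$o_t = \begin{cases} 1 - \theta\zeta_t/\beta & \text{if } t \text{ is even,}\\ \theta\zeta_t/\beta & \text{if } t \text{ is odd.}\end{cases}$$
All these numbers lie strictly between 0 and 1. We construct a space in which they are the agents' posteriors.

For $t = 1,\ldots,T$, take a set $W_t$ of two worlds, exactly one of which is in $A$. Let $W_0$ consist of a single further world in $A$, and let $W_{T+1}$ be empty. Put $C_t = W_t \cup W_{t+1}$ for $0 \le t \le T$. The cells of $\Pi_1$ are the $C_t$ with $t$ even. The cells of $\Pi_2$ are $W_0$ and the $C_t$ with $t$ odd.

We assign unnormalized weights backward. Let $\nu_t$ be the pair of weights on $W_t$, with the world in $A$ listed first. Set $\nu_T = (o_T,1-o_T)$. For $t = T-1,\ldots,1$, set
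$$\nu_t = M_t\,(o_t,1-o_t) - \nu_{t+1},$$
with $M_t$ large enough that both entries are positive. Then $A$ has conditional probability $o_t$ on $C_t$ for $1 \le t \le T$. Since $o_1 < 1/2$, we can take $M_1$ so large that $A$ has less than half the weight of $W_1$. Since $1/2 < o_0 < 1$, there is then a positive weight for $W_0$ that gives $A$ conditional probability $o_0$ on $C_0$.

We now evaluate $f$ at each world.

- On $W_0$, we have $\xi = \zeta_0$ and $Y = 1$. Thus $\sigma = 0$ and $f = 0$.
- On $W_t$ for $1 \le t < T$, the pair $(\xi,\eta)$ consists of $\zeta_{t-1}$ and $\zeta_t$ in some order. A member of $\mathcal G$ vanishes there, so $f = 0$.
- On $W_T$, we have $h = 0$, so $f = -H$. Here $\omega \ge 1$, and $\sigma > 0$ because $Y < 1$. Both $\xi$ and $\eta$ lie in the strip of $\kappa_*$, whereas every zero of a member of $\mathcal G$ has a coordinate in the strip of a chart of another state. Hence $H > 0$ and $f < 0$.

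Finally, if $A$ does not have exactly half the total weight, add two more worlds that form a new cell for both agents. Give $A$ conditional probability $1/4$ or $3/4$ on this cell, as needed, and choose the weight of the cell to bring the share of $A$ to one half. On the new worlds $\omega = 0$, so $f = 0$. After normalizing, we have $\mu(A) = 1/2$ and $E(f) < 0$. This proves (b), and completes the proof of Theorem 2.2. ∎
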